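# On the inference processes that can fill in a causal network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paris showed that maximum entropy may fail to determine the missing conditional probabilities of a causal network. He proposed instead the limiting centre of mass process $CM^\infty$, whose answer is unique and easy to compute. We determine which inference processes have either virtue, among those that satisfy Obstinacy, Renaming, Continuity and a weak irrelevance principle and give a single answer when just one probability is missing. Variables are two-valued, and given probabilities lie strictly between 0 and 1.

Such a process has a unique answer on all networks if and only if it has one on all inverted trees. This happens exactly when, on constraints with a positive solution, it maximizes a weighted geometric average of power means of non-positive order of the atom probabilities, other than the minimum alone. Unless P = NP, $CM^\infty$ is, on such constraints, the only process in the class whose filled-in values can be approximated to each fixed accuracy in polynomial time. For maximum entropy, estimating the missing values to within any constant less than 1/2 is NP-hard on inverted trees, even when the solution is unique.

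**Keywords:** Missing Information, Causal Networks, Inference Processes, Maximum Entropy, Centre of Mass.

## 1 Introduction

In [3], [5] Garside, Holmes and Rhodes gave algorithms for completing a partly specified causal inverted tree by maximum entropy (*maxent*). Paris [13] showed that the solution they sought need not be unique and that their iteration can stop at a saddle point. He asked how one could know that a global maximum had been found. He also recommended the limiting centre of mass process $CM^\infty$, which gives each missing probability the value 1/2 and has neither difficulty.

This leaves open whether the failure is peculiar to Shannon's entropy, and whether a more discriminating process could share the advantages of $CM^\infty$. The characterizations of maxent by Paris and Vencovská [14], [15] do not say, since their principles leave only maxent itself. Weaker independence principles admit the Rényi entropies [7], [16], and by work of Mu, Pomatto, Strack and Tamuz [10] (see also [4]) their mixtures must be considered too. As far as we know, the behaviour of these processes on incomplete causal networks has not been determined. Sequential versions of maxent [6], [8] take the causal order as a further input, so they are not inference processes in the present sense.

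The aim of this paper is to answer both questions for all *regular* processes, those satisfying the five principles of Section 2. No formula for the process is assumed. We restrict attention to networks whose given probabilities are neither 0 nor 1, and identify processes that agree on all constraints with a positive solution.

We first show that a regular process maximizes a mixture of Rényi-type entropies with orders in $[-\infty,\infty]$, where maxent has order 1 and $CM^\infty$ has order 0. This step rests on [10]. We then show that any weight on positive orders, however small, produces non-uniqueness on some inverted tree, and that this is the only obstruction. Finally we show that any weight away from order 0 makes filling-in NP-hard. For maxent this holds already on inverted trees with a unique solution. So, unless P = NP, the aim of [3], [5] cannot be met even when their uniqueness assumption is granted.

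## 2 Background and Notation

We follow [12], [13]. A language with $n$ propositional variables has $J=2^n$ atoms $\alpha$, and a probability function $w$ is identified with the vector of its values $w(\alpha)$. It is *positive* if none of these is zero. We write $u$ for the uniform function and $x\otimes z$ for the independent product of functions on disjoint sets of variables. Logarithms are natural, $E$ is Shannon entropy, and $h(b)=-b\log b-(1-b)\log(1-b)$.

A *knowledge base* $K$ is a finite satisfiable set of continuous equality constraints on $w$, with solution set $V(K)$. Every non-empty finite set of probability functions is a solution set.

A *causal network* is a knowledge base consisting of the independence constraints of a directed acyclic graph on the variables, together with values for some of the *entries*. An entry is the probability of a variable conditional on a given assignment to its parents. **Given entries lie in $(0,1)$.** If $k$ entries are missing then $V(K)=\{w_\theta:\theta\in[0,1]^k\}$. Here $w_\theta(\alpha)$ is a product with one factor for each vertex, and each factor is a positive constant, a $\theta_j$ or a $1-\theta_j$. The positive solutions correspond bijectively to $\theta\in(0,1)^k$. The network is an *inverted tree* if no vertex has more than one child.

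[Entries 0 and 1 raise the separate issue of which atoms should count. If $w(p_2|\neg p_1)=0$ and $w(p_2|p_1)=1/2$, then maximizing the sum of logarithms over the three possible atoms gives $w(p_1)=2/3$.]

An *inference process* $N$ assigns to each $K$ a non-empty set $N(K)\subseteq V(K)$. Our first principle is the following.

**Obstinacy.** If $w\in N(K_1)$ satisfies $K_2$ then $w\in N(K_1\cup K_2)\subseteq N(K_1)$.

This implies that $N(K)$ depends only on $V(K)$, and that $N(K')=N(K)\cap V(K')$ whenever $V(K')\subseteq V(K)$ and the right side is non-empty. Write $x\succeq y$ if $N$ selects $x$ from $\{x,y\}$. As in Arrow [1], applying the last identity to pairs and triples shows that $\succeq$ is a total preorder and that $N(K)$ is the set of $\succeq$-greatest members of $V(K)$. We write $\succ$ for the strict relation.

**Renaming.** If $\pi$ permutes the atoms and $V(K')=\pi V(K)$, then $N(K')=\pi N(K)$.

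**Weak Irrelevance.** For positive $x,y,z$, we have $x\succeq y$ if and only if $x\otimes z\succeq y\otimes z$.

**Continuity.** For positive $y$, the sets $\{x:x\succeq y\}$ and $\{x:y\succeq x\}$ are closed.

**Simple Uniqueness.** If $K$ is a causal network with one missing entry then $N(K)$ is a singleton.

We call $N$ *regular* if it satisfies all five. Renaming, applied to the set of all permutations of $x$, shows that these are ranked equally. In Simple Uniqueness $V(K)$ is a line segment, so this principle holds for any process that is single-valued on linear constraints.

Maxent is regular. So, for $0<t<\infty$, is maximization of the Rényi entropy
$$H_t(x)=\frac1{1-t}\log\sum_\alpha x(\alpha)^t ,$$
where $H_1=E$. We also put $H_\infty(x)=-\log\max_\alpha x(\alpha)$. When $K$ has a positive solution, $CM^\infty(K)$ is obtained by maximizing $\sum_\alpha\log x(\alpha)$, see [13].

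For a positive vector $v$ let $M_t(v)$ be its power mean of order $t$, the $t$-th root of the average of the $v_i^t$. Thus $M_{-\infty},M_0,M_\infty$ are the minimum, geometric mean and maximum. For a positive probability function $x$ put
$$S_t(x)=\frac{1+|t|}{1-t}\,\log M_t(Jx),$$
taking limits at $t=1,\pm\infty$. Then
$$S_t(x)=\log M_t(Jx)\quad(t\le0),\qquad S_t(x)=(1+1/t)(H_t(x)-\log J)\quad(t>0).\tag{1}$$
For a Borel probability measure $\mu$ on $[-\infty,\infty]$ let $S_\mu=\int S_t\,d\mu(t)$.

**Lemma 1** *(a) $S_t(x)$ is jointly continuous in $t\in[-\infty,\infty]$ and positive $x$, and $S_t(x\otimes z)=S_t(x)+S_t(z)$. If $x\ne u$ and $0<\epsilon\le1$ then $S_t((1-\epsilon)x+\epsilon u)>S_t(x)$.*

*(b) If $a\le x(\alpha)/y(\alpha)\le b$ for all $\alpha$, where $0<a\le1\le b$, then $3\log a\le S_t(x)-S_t(y)\le3\log b$ for $t\le1/2$.*

*(c) If $x,y$ are any probability functions with $\|x-y\|_1\le\eta\le1$, then $|H_t(x)-H_t(y)|$ is at most $2J\eta^t$ for $0<t\le1/2$, and is $O(J^2\eta^{1/4})$ uniformly for $1/2\le t\le\infty$.*

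**Proof.** (a) The function $t\log M_t(Jx)$ is smooth and vanishes at $t=0,1$, which gives continuity at finite $t$. At $\pm\infty$ use the fact that $M_t$ is within a factor $J^{1/|t|}$ of the maximum or minimum. Additivity is immediate. For the last claim, each $S_t$ is a strictly increasing function of a concave function of $x$ whose only maximum is at $u$.

(b) Power means are monotone and homogeneous, and $1\le(1+|t|)/(1-t)\le3$ in this range.

(c) For $t\le1/2$ the power sums are at least 1 and differ by at most $J\eta^t$. For $1/2\le t\le2$ let $f(r)=(r^t-r)/(1-t)$. Then $|f'(r)|\le1+2r^{-1/2}|\log r|=O(r^{-3/4})$ on $(0,1]$, so $\sum_\alpha f(x(\alpha))$ changes by $O(J\eta^{1/4})$. As a function of this sum, $H_t$ has derivative $1/\sum_\alpha x(\alpha)^t\le J$. For $t\ge2$ use $H_t(x)=\frac t{1-t}\log\|x\|_t$ and $\|x\|_t\ge1/J$. ■

We shall use one substantial published result.

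**The Large Sample Theorem** (Mu, Pomatto, Strack and Tamuz [10, Theorem 1]). *If $x,y$ are positive and $S_t(x)>S_t(y)$ for all $t\in[-\infty,\infty]$, then for some $r\geq 1$ there is a doubly stochastic matrix $D$ with $x^{\otimes r}=Dy^{\otimes r}$.*

This is their theorem for the two experiments $(y,u)$ and $(x,u)$. For $t>0$ the Rényi divergences of order $t$ of $y$ from $u$, and of $u$ from $y$, are negative multiples of $S_t(y)$ and $S_{1-t}(y)$. So the inequalities at finite $t$ give their Rényi order, and those at $\pm\infty$ give their genericity condition. A garbling that preserves the uniform distribution is doubly stochastic.

## Filling-in using a regular process

From now on $N$ is regular.

**Lemma 2** *Let $x,y$ be positive.*

*(a) If $x$ arises from $y$ by replacing two unequal coordinates by their average, then $x\succ y$.*

*(b) $Dy\succeq y$ for every doubly stochastic $D$.*

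*(c) If $S_t(x)>S_t(y)$ for all $t\in[-\infty,\infty]$, then $x\succ y$.*

**Proof.** (a) By Renaming we may suppose that the two atoms differ only in the last variable. Describe $y$ by a network on the complete acyclic graph, and delete the entry that divides the probability between these two atoms. The solution set is invariant under exchanging them. So the unique selected solution is fixed by the exchange, and is therefore $x$.

(b) Suppose first that $2^jD$ has integer entries, and let $u'$ be uniform on $2^j$ atoms. Arrange the coordinates of $y\otimes u'$ in blocks of size $2^j$, the $i$-th block containing $2^jD_{il}$ copies of $2^{-j}y_l$. Then $j$ rounds of pairwise averaging make each block constant and produce $(Dy)\otimes u'$. By (a) and Weak Irrelevance, $Dy\succeq y$, strictly unless $Dy$ is a permutation of $y$. Such dyadic matrices are dense by Birkhoff's theorem, so Continuity gives the general case.

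(c) By Lemma 1(a), $y\ne u$. For a small dyadic $\epsilon>0$ put $y'=(1-\epsilon)y+\epsilon u$. Then $y'\succ y$ by the proof of (b), and $S_t(x)>S_t(y')$ for all $t$ by joint continuity. The Large Sample Theorem and (b) give $x^{\otimes r}\succeq y'^{\otimes r}$. If $y'\succ x$, then replacing one factor at a time would give $y'^{\otimes r}\succ x^{\otimes r}$. Hence $x\succeq y'\succ y$. ■

The next result adapts the representation of additive divergences in [10, Theorem 2] to orderings.

**Theorem 3** *There is a probability measure $\mu$ on $[-\infty,\infty]$ such that, for all positive $x,y$ on the same language, $x\succeq y$ if and only if $S_\mu(x)\ge S_\mu(y)$.*

**Proof.** Consider the continuous functions $t\mapsto S_t(x)-S_t(y)$ on $[-\infty,\infty]$, for positive $x\succeq y$ on any language. This set is closed under addition, because $x\succeq y$ and $x'\succeq y'$ imply $x\otimes x'\succeq y\otimes x'\succeq y\otimes y'$. By Lemma 2(c) it contains no everywhere negative function. Nor does the convex cone it generates, since the coefficients of such a combination could be made rational and then integral.

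Separate this cone from the open cone of everywhere negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ such that $x\succeq y$ implies $S_\mu(x)\ge S_\mu(y)$.

Conversely let $S_\mu(x)\ge S_\mu(y)$. If $x=u$ then $x\succeq y$ by Lemma 2(b). Otherwise $x_\epsilon=(1-\epsilon)x+\epsilon u$ has $S_\mu(x_\epsilon)>S_\mu(y)$, so $x_\epsilon\succ y$. Now let $\epsilon\to0$ and use Continuity. ■

We say that such a $\mu$ *represents* $N$. The following consequence takes care of non-positive solutions.

**Corollary 4** *Let $K$ be a causal network, $U$ a relatively open subset of $V(K)$, and $y\in V(K)$ positive. If the supremum of $S_\mu$ over the positive members of $U$ is less than $S_\mu(y)$, then $N(K)\cap U=\emptyset$.*

**Proof.** We may assume $U\neq\emptyset$. By the intermediate value theorem choose a positive $y'$ with $S_\mu(y')$ strictly between the two numbers. The positive members of $U$ are dense in $U$, so Continuity gives $y\succ y'\succeq v$ for all $v\in U$. ■

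## Counter examples to uniqueness

Paris's example [13] has two unknown roots, a gate that compares them, and a long chain that rewards one outcome of the gate with entropy. We keep this design, with two changes. Orders near 0 require many unknowns. Also, the unknowns must be hidden from the non-positive orders, which may carry almost all of $\mu$.

A *tail of size $m$* below a vertex $q_0$ is a chain $q_0\to q_1\to\dots\to q_{m-1}$ with
$$w(q_j|q_{j-1})=\frac{m-j}{m-j+1},\qquad w(q_j|\neg q_{j-1})=\delta .$$
When $\delta=0$ the tail is uniformly distributed on $m$ outcomes if $q_0$ is true, and has a single outcome if $q_0$ is false.

**Theorem 5** *If $\mu$ represents $N$ and $\mu((0,\infty])>0$, then $N(K)$ has more than one member for some inverted tree $K$.*

**Proof.** Take integers $k,m\ge2$ and $\ell\ge1$, and $0<\delta<1/2$. Give each of $p_1,\dots,p_k$ its own $\ell$ parents, which are roots of probability $1-\delta$. The entry of $p_i$ for the case that all its parents are true is missing, and its other entries are 1/2. The $p_i$ have a common child $q_0$, which is true with probability $1-\delta$ if they all agree and with probability $\delta$ otherwise. Below $q_0$ is a tail of size $m$.

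For $0\le s<1$ let $w_s$ be the solution with all missing entries equal to $(1+s)/2$. Negating all the $p_i$ at once preserves $V(K)$ and fixes only $w_0$. So if $N(K)$ is a singleton it is $\{w_0\}$, and it suffices to choose the parameters so that
$$\int\Delta_t\,d\mu>0,\qquad\text{where }\Delta_t=S_t(w_s)-S_t(w_0).$$

*First let $\delta\to0$.* For $-\infty<t<0$, $e^{t\Delta_t}$ is the mean of $(w_s/w_0)^t$ under the distribution proportional to $w_0^t$. Under that distribution each root is true with probability $(1-\delta)^t/((1-\delta)^t+\delta^t)$, which tends to 0. Now $w_s/w_0$ lies between $(1-s)^k$ and $(1+s)^k$, and equals 1 when all roots are false. Hence $\Delta_t\to0$.

For small $\delta$ the least atoms of both functions have all roots false, so $\Delta_{-\infty}=0$. Direct calculation gives $\Delta_0=k2^{-\ell-1}\log(1-s^2)$. For $t>0$,
$$\Delta_t\to G_t=(1+1/t)\bigl(H_t(v_s)-H_t(v_0)\bigr),$$
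where $v_s$ is $w_s$ with $\delta=0$.

By Lemma 1(b) we have $|\Delta_t|\le-3k\log(1-s)$ for $t\le1/2$, and by (1) we have $|\Delta_t|\le3\log J$ for $t\ge1/2$. Dominated convergence therefore gives
$$\int\Delta_t\,d\mu\ \longrightarrow\ \mu(\{0\})\,k2^{-\ell-1}\log(1-s^2)+\int_{(0,\infty]}G_t\,d\mu .\tag{2}$$
Since $G_t$ does not depend on $\ell$, it is enough to make the last integral positive.

*Next let $m\to\infty$.* We need a lower bound for $G_t$ independent of $m$. We already have one for $t\le1/2$. Let
$$a_s=2^{-k}\bigl((1+s)^k+(1-s)^k\bigr)$$
be the probability under $v_s$ that the $p_i$ agree, so that $a_0<a_s<1$ for $s>0$. The marginal of $v_s$ on $q_0,\dots,q_{m-1}$ has non-zero values $\bar v_s=(1-a_s,a_s/m,\dots,a_s/m)$, and
$$H_t(\bar v_s)\le H_t(v_s)\le H_t(\bar v_s)+k\log2 .$$
For large $m$, $\bar v_s$ lies on the segment from $\bar v_0$ to the uniform distribution on $m+1$ points, so $H_t(\bar v_s)\ge H_t(\bar v_0)$. Thus $G_t\ge-3k\log2$ for $t\ge1/2$.

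By Fatou's lemma it now suffices to make $\int_{(0,\infty]}g_t\,d\mu$ positive, where $g_t=\lim_m G_t$. In $\sum_\alpha v_s(\alpha)^t$, the two patterns in which the $p_i$ agree carry a factor $m^{1-t}$ and the others do not. Hence
$$g_t=k\,\frac{1+t}{1-t}\,\log M_{kt}(1+s,1-s)\qquad(0<t<1).\tag{3}$$
Put $\lambda=-\log(1-s^2)$. The power mean in (3) increases with its order, and equals $e^{-\lambda/2}$ at order 0 and 1 at order 1. So $g_t>0$ for $1/k<t<1$, and
$$g_t\ge-\tfrac32k\lambda\qquad(0<t<1).\tag{4}$$
Also $g_1=\infty$, since $G_1=2(a_s-a_0)\log m+O(1)$. For $t>1$ the disagreeing patterns dominate. When $k=2$ this gives $g_t=\frac{t+1}{t-1}\lambda$ and $g_\infty=\lambda$.

*Finally choose $k$ and $s$.* If $\mu([1,\infty])>0$, take $k=2$ and let $s\to1$. Then $g_t/\lambda\ge1$ on $[1,\infty]$, while $g_t/\lambda\to0$ for each $t\in(0,1)$. By (4) and Fatou's lemma the integral is eventually positive.

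Otherwise $\mu((0,1))>0$. Take $s=1/2$ and let $k\to\infty$. Then $g_t/k\to\frac{1+t}{1-t}\log\frac32>0$ on $(0,1)$, and (4) and Fatou's lemma again apply. ■

## Filling-in uniquely

Let $\mu$ be a probability measure on $[-\infty,0]$ other than the point mass at $-\infty$. Then $S_\mu\le S_0$, so $S_\mu(x)\to-\infty$ as $x$ approaches a non-positive function. Give $S_\mu$ the value $-\infty$ at such functions, and let $N_\mu(K)$ be the set of maximizers of $S_\mu$ on $V(K)$. Equivalently, $N_\mu$ maximizes
$$\exp\int_{[-\infty,0]}\log M_t(w)\,d\mu(t).$$
The point mass at 0 gives $CM^\infty$ whenever $K$ has a positive solution.

**Theorem 6** *For a regular inference process $N$ the following are equivalent.*

*(i) $N(K)$ is a singleton for every inverted tree $K$.*

*(ii) $N(K)$ is a singleton for every causal network $K$.*

*(iii) There is a probability measure $\mu$ on $[-\infty,0]$, not the point mass at $-\infty$, such that $N(K)=N_\mu(K)$ for every knowledge base $K$ with a positive solution.*

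*Moreover every such $N_\mu$ is regular.*

**Proof.** Clearly (ii) implies (i).

Assume (i) and let $\mu$ represent $N$. By Theorem 5, $\mu$ is concentrated on $[-\infty,0]$. It is not the point mass at $-\infty$, since by Lemma 2(a) averaging two unequal coordinates is a strict improvement even when the least coordinate is unchanged.

Let $y$ be positive and $x$ non-positive, and choose a positive $y'$ with $S_\mu(y')<S_\mu(y)$. All positive functions near $x$ are ranked below $y'$, so Continuity gives $y\succ y'\succeq x$. Hence $N$ selects only positive solutions when there are any, and (iii) follows from Theorem 3.

Now take $\mu$ as in (iii) and a causal network. Let $\theta\ne\theta'$ in $(0,1)^k$ have midpoint $\theta''$. Applying the arithmetic-geometric mean inequality to each factor gives
$$w_{\theta''}(\alpha)\ge\sqrt{w_\theta(\alpha)w_{\theta'}(\alpha)},$$
strictly for at least one $\alpha$. For $t\le0$ we have $M_t(\sqrt{xy})\ge\sqrt{M_t(x)M_t(y)}$. For finite $t<0$ this is the Cauchy–Schwarz inequality, as in geometric programming, and the other cases are limits. For finite $t$, $M_t$ is strictly increasing in each coordinate.

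Therefore $\theta\mapsto S_\mu(w_\theta)$ is strictly concave. It tends to $-\infty$ at the boundary, so it has exactly one maximizer. This proves that (iii) implies (ii), and gives Simple Uniqueness for $N_\mu$. The other four principles follow from the definition of $N_\mu$ and Lemma 1(a). ■

Since (ii) contains Simple Uniqueness, the first four principles and (ii) already force (iii). Strict concavity also shows that the processes $N_\mu$ have none of the saddle points found for maxent in [13].

For a single order we can say exactly how much must be missing before uniqueness fails. In particular, no fixed number of missing entries would suffice in Theorem 5.

**Corollary 7** *Let $k\ge2$ and $0<t<\infty$. Then $H_t$ has a unique maximizer on every causal network in which at most $k$ vertices have missing entries if and only if $t\le1/k$.*

**Proof.** If $t>1/k$, apply the proof of Theorem 5 to the point mass at $t$. Two missing entries suffice when $t\ge1$, and $k$ suffice when $t<1$, by (3).

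Let $t\le1/k$, so that we are maximizing $\sum_\alpha w_\theta(\alpha)^t$. Suppose $\theta$ is on the boundary. Considering the first vertex with an entry 0 or 1, we find an atom with exactly one vanishing factor. The sum therefore increases with infinite slope as $\theta$ moves towards the centre of the cube. So all maximizers are interior.

Along a line in the interior, the second derivative of $w_\theta(\alpha)^t$ is
$$w_\theta(\alpha)^t\Bigl(t^2\bigl(\textstyle\sum_i\rho_i\bigr)^2-t\sum_i\rho_i^2\Bigr),$$
where the $\rho_i$ are the logarithmic derivatives of its at most $k$ non-constant factors. This is non-positive. It is zero only if all the $\rho_i$ vanish, or there are $k$ of them and they are equal.

Choose an atom with some $\rho_i\neq0$. If its term has zero second derivative, negate the last of the $k$ vertices concerned. This changes the sign of one $\rho_i$ and leaves the others alone, so the new atom has a negative second derivative. Hence the sum is strictly concave. ■

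## Filling-in feasibly

Networks are now given by their tables, with rational entries written in binary. We begin with maxent, allowing an extra term that will be needed later. Partition has been used to prove other problems hard on singly connected networks, see [2], [9]. Here the binary choices are supplied by copies of Paris's example.

**Theorem 8** *Fix $\kappa\ge0$ and $0<\eta<1/2$. Consider inverted trees with at most three parents per vertex and missing entries only at roots. It is NP-hard to estimate, to within $1/2-\eta$ in every coordinate, the maximizer of*
$$\Psi(\theta)=E(w_\theta)+\kappa\sum_j\log\bigl(\theta_j(1-\theta_j)\bigr),$$
*even when it is unique and interior. In particular this holds for maxent, where $\kappa=0$ and the second term is omitted.*

The accuracy is best possible, since guessing 1/2 has error at most 1/2.

**Proof.** We first allow real entries in $[0,1]$ and round them at the end. Recall that $E$ is the sum, over the vertices, of the expected value of $h$ at the entry in use.

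*A switch.* Take roots $x,y$ with missing probabilities $(1+X)/2$ and $(1+Y)/2$. Their child is true with probability 1 if both are true, $b$ if both are false, and 0 otherwise. Below it is a tail of size $m$ with $\delta=0$, ending in a vertex $o$. Choose $b\in(0,1)$ with $h(b)=(1-b)\log m$, and put $\Lambda=\frac12\log m$. Up to a constant, this switch contributes to $\Psi$ the amount
$$\Gamma(X,Y)=\psi(X)+\psi(Y)-\tfrac\Lambda2(X-Y)^2,$$
where
$$\psi(X)=h\bigl(\tfrac{1+X}2\bigr)+\kappa\log(1-X^2)+\tfrac\Lambda2X^2 .$$

Now $\Lambda X-\psi'(X)=\operatorname{artanh}X+2\kappa X/(1-X^2)$ is an odd power series with positive coefficients, unbounded as $X\to1$. So for $\Lambda>1+2\kappa$, $\psi$ has exactly two maxima $\pm d$, both non-degenerate, and $d\to1$ as $m\to\infty$. Fix $m$ with $d>1-\eta$.

Let $\rho$ denote the distance from $(X,Y)$ to the nearer of $\pm(d,d)$. There are constants $c>0$ and $0<\rho_0<1-d$ such that $\Gamma\le\max\Gamma-c\rho^2$ everywhere, and the Hessian of $\Gamma$ is at most $-cI$ where $\rho\le\rho_0$.

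The probabilities of $o$ at the two maxima differ by $(1-b)d/m\ne0$. We can therefore assign real values $\xi$ to the two states of $o$ so that the mean $Z$ of $\xi$ equals $\pm1$ at $\pm(d,d)$. Let $B\ge1$ bound both $|\xi|$ and the Lipschitz constant of $Z(X,Y)$.

*Coupling the switches.* Let positive integers $a_1,\dots,a_n$ with sum $A$ be an instance of Partition. Put
$$Q(Z_1,\dots,Z_n)=\sum_{i<j}a_ia_jZ_iZ_j+\sum_j2^{-j-2}Z_j .$$
At $\sigma\in\{\pm1\}^n$ the first sum is the integer $\frac12\bigl((\sum a_j\sigma_j)^2-\sum a_j^2\bigr)$. So $Q$ has a unique minimizer $\sigma^*$ on $\{\pm1\}^n$, by a margin of at least $2^{-n-1}$, and $\sigma^*$ minimizes $|\sum a_j\sigma_j|$.

Take $n$ switches and a chain of vertices $r_0,\dots,r_n$, whose values we write as $\pm1$. Let $r_0$ be a fair coin. The parents of $r_j$ are $r_{j-1}$, the end $o_j$ of switch $j$, and a new fair coin. Given $r_{j-1}$ and $o_j$, its two entries will be $\beta\pm\omega$, according to the coin.

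If $\beta\in[1/4,3/4]$, then $\frac12(h(\beta+\omega)+h(\beta-\omega))$ falls from above 0.5 to below 0.4 as $\omega$ goes from 0 to $\min(\beta,1-\beta)$. So for small $\epsilon>0$ we can prescribe that, averaged over the coin, $r_j$ has
$$\text{mean }\ \frac{r_{j-1}}4+\frac{a_j\xi_j}{4^jAB},\qquad\text{entropy }\ 0.45-\epsilon\,\xi_j\bigl(4^{j-1}AB\,a_jr_{j-1}+2^{-j-2}\bigr).$$
By induction the unconditional mean of $r_j$ is $\sum_{i\le j}a_iZ_i/(4^jAB)$. Since $r_{j-1}$ and $o_j$ are independent, the chain contributes a constant minus $\epsilon Q(Z_1,\dots,Z_n)$ to the entropy.

All our requirements on $\epsilon$ are met by a suitable $\epsilon=2^{-O(n+\log A)}$. The numbers $b,d,\omega$ can be found by bisection in time polynomial in the input and the number of bits required. Moving each given entry by at most $\tau$ changes $E(w_\theta)$ by at most $\sqrt\tau$ times a polynomial in $n$. So in polynomial time we can round the entries to rationals in $(0,1)$, obtaining an inverted tree with
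$$\Psi=\text{constant}+\sum_j\Gamma(X_j,Y_j)-\epsilon Q(Z_1,\dots,Z_n)+R,\qquad|R|\le\epsilon^2 .$$
Because only roots have missing entries, $R$ is affine in each $X_j$ and $Y_j$ separately. So is the term in $Q$.

*The maximizer.* At a maximizer let $\sigma_j(d,d)$ be the nearer maximum of switch $j$, at distance $\rho_j$. Then $|Q(Z)-Q(\sigma)|\le2A^2B^2\sum_j\rho_j$. Comparing with the point at which switch $j$ is set to $\sigma^*_j(d,d)$, and completing the square, gives
$$\frac c2\sum_j\rho_j^2+\epsilon\bigl(Q(\sigma)-Q(\sigma^*)\bigr)\le\bigl(2+2nA^4B^4/c\bigr)\epsilon^2 .$$
For small $\epsilon$ this forces $\sigma=\sigma^*$ and all $\rho_j<\rho_0$.

The second partial derivatives of a separately affine function on $[-1,1]^{2n}$ are bounded by its supremum norm. So for small $\epsilon$, $\Psi$ is strictly concave on this product of discs, and the maximizer is unique. The missing values of switch $j$ are at distance less than $\eta$ from 1 or 0, according as $\sigma_j^*$ is $1$ or $-1$. Estimates to within $1/2-\eta$ therefore reveal $\sigma^*$ and solve Partition. ■

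**Theorem 9** *Let $N$ be regular. Either $N(K)=CM^\infty(K)$ for every $K$ with a positive solution, or there is an $\eta>0$ for which the following problem is NP-hard: given a causal network $K$ with at most three parents per vertex and with $N(K)$ a singleton, estimate the filled-in values to within $\eta$.*

**Proof.** Let $\mu$ represent $N$. If $\mu$ is the point mass at 0, the first alternative holds, by the argument for (iii) in Theorem 6.

Suppose next that $\mu$ is concentrated on $\{0,1\}$ and $\mu(\{1\})>0$. On the trees of Theorem 8, $S_\mu$ is then an increasing affine function of $\Psi$, for a fixed $\kappa$. By Corollary 4, $N$ selects just the maximizer of $\Psi$, and Theorem 8 applies.

Two cases remain. In Case A, the set $T=[-\infty,0)$ has positive measure. In Case B, $[-\infty,0)$ has measure zero and $T=(0,\infty]\setminus\{1\}$ has positive measure.

We reduce from circuit satisfiability. Take a circuit of fan-in at most 2, with $n$ inputs and gates in all and output $o$. Put $\delta=2^{-n^3}$ and $m=2^{n^2}$. We shall build a network with one missing entry $(1+s)/2$ and corresponding solution $w_s$. Write $F_t(s)=S_t(w_s)-S_t(w_0)$ and $F=\int F_t\,d\mu$. We claim the following along any sequence of circuits with $n\to\infty$, for numbers $s_n\in(-1,1)$.

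**(U)** If the circuits are unsatisfiable and $s_n\to s\ne0$, then $\limsup F(s_n)<0$.

**(S)** If they are satisfiable and $s_n\to0$, then for fixed small $s>0$,
$$\liminf\,\bigl(F(s)-F(s_n)\bigr)\ge\mu(T)\log(1+s)-O(s^2)>0 .$$

These suffice. Let $s^*$ be the value selected by $N$, which is unique by Simple Uniqueness. By (U) and Corollary 4, $s^*\to0$ along every unsatisfiable sequence. By (S), this happens along no satisfiable sequence. So there is a $c>0$ such that, for all large circuits, $|s^*|\le c$ in the unsatisfiable case and $|s^*|\ge3c$ in the satisfiable case. We can then take $\eta=c/4$.

Both claims will follow from Fatou's lemma. For $t\le1/2$ the necessary bounds are $3\log(1-|s|)\le F_t(s)\le3\log2$, from Lemma 1(b). Bounds for $t\ge1/2$ are given in each case.

*Case A.* A root $a$ of probability $\delta$ has a child $p$, with $w(p|a)$ missing and $w(p|\neg a)=1/2$. The inputs are fair coins. Each gate takes the correct value, given its parents, with probability only $\delta$. A final vertex with parents $p,o$ is true with probability $1/m$ if both are true, and $1/2$ otherwise.

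Since $\|w_s-w_0\|_1\le\delta$, Lemma 1(c) gives $F_t\to0$ for each $t>0$. The convergence is uniform in $s$, and in $t\ge1/2$. Also $F_0(s)=\frac14\log(1-s^2)$.

For finite $t<0$, the sum $\sum_\alpha w_s(\alpha)^t$ is proportional to
$$\delta^t\bigl((1+s)^tW+(1-s)^t\bigr)+(1-\delta)^t(W+1),$$
where
$$W=1-f+f\,\frac{m^{-t}+(1-1/m)^t}{2^{1-t}}.$$
Here $f$ is the probability that the output is true on a random input when each gate errs independently with probability $(1-\delta)^t/(\delta^t+(1-\delta)^t)=O(2^{-|t|n^3})$.

In the unsatisfiable case $f=O(n2^{-|t|n^3})$, so $W\to1$. In the satisfiable case $f\ge2^{-n}(1-o(1))$, so $W\to\infty$. Hence if $s_n\to s$,
$$F_t(s_n)\to\begin{cases}\log M_t(1+s,1-s)&\text{in the unsatisfiable case,}\\ \log(1+s)&\text{in the satisfiable case, for }|s|<1.\end{cases}$$
The first limit is negative for $s\ne0$, and is $-\infty$ for $|s|=1$.

The same limits hold at $t=-\infty$. Indeed, for either value of $p$ the least atom has $a$ true and all gates correct. Under $w_0$, the ratio of the least atom with $p$ true to the least with $p$ false is 1 in the unsatisfiable case and $2/m$ in the satisfiable case. This proves (U) and (S).

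*Case B.* Now $p$ is a root with missing probability, the inputs are fair coins, and each gate is correct with probability $1-\delta$. Add two groups of $n^2$ vertices, each vertex having parents $p,o$. Those in the first group are fair coins if $p\wedge o$ holds, and otherwise have probability $\delta$. Those in the second have probability $\delta$ if $\neg p\wedge o$ holds, and otherwise are fair coins.

Here $F_0(s)=\frac12\log(1-s^2)$. Let $v_s$ be $w_s$ with $\delta=0$. By Lemma 1(c), $H_t(w_s)-H_t(v_s)\to0$ for each $t>0$, uniformly in $s$ and in $t\ge1/2$. Write $h_t(s)=H_t(\frac{1+s}2,\frac{1-s}2)$.

In the unsatisfiable case $p$ is independent of the other variables under $v_s$. So $H_t(v_s)-H_t(v_0)=h_t(s)-\log2$, and (U) follows.

In the satisfiable case let $f\ge2^{-n}$ be the proportion of satisfying inputs. Then $\sum_\alpha v_s(\alpha)^t$ is proportional to
$$(1+s)^tW+(1-s)^t,\qquad W=\frac{1-f+fm^{1-t}}{1-f+fm^{t-1}} .\tag{5}$$
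For $t<1$ we have $W\ge1$ and $W\to\infty$. For $t>1$ we have $W\le1$ and $W\to0$. Thus $F_t(s)-F_t(s_n)$ tends to $\frac{1+t}{1-t}\log(1+s)$ or to $\frac{1+t}{1-t}\log(1-s)$ respectively. At $t=\infty$ the largest atom eventually has $p$ false, and the limit is $-\log(1-s)$. All these limits are at least $\log(1+s)$.

Finally, for $s>s_n$ the ratio of the values of the sum in (5) at $s$ and at $s_n$ increases with $W$. Comparing with $W=1$ gives
$$H_t(v_s)-H_t(v_{s_n})\ge h_t(s)-h_t(s_n)\ge-\log2$$
for all $t>0$, the cases $t=1,\infty$ by continuity. This supplies the lower bound for Fatou's lemma and shows that the loss at $t=1$ is $O(s^2)$. Hence (S) holds. ■

## Conclusion

Among regular inference processes, and for networks whose given entries lie in $(0,1)$, we have determined how far each of the two practical arguments for $CM^\infty$ in [13] extends. Uniqueness holds exactly for the power mean processes $N_\mu$, and every other regular process fails on an inverted tree. Polynomial time filling-in holds only for $CM^\infty$, unless P = NP. On that assumption, a regular process that can always fill in a network efficiently must fill it in with halves.

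We have not treated given entries equal to 0 or 1. Also, our hardness results on inverted trees cover only mixtures of orders 0 and 1, while the remaining cases of Theorem 9 use general graphs. We do not know whether every regular process that fails uniqueness is already NP-hard on inverted trees.

## References

[1] K.J. Arrow, Rational choice functions and orderings, Economica 26 (1959) 121-127.

[2] C.P. de Campos, New results for the MAP problem in Bayesian networks, arXiv:1007.3884 (2010).

[3] G.R. Garside, P.C. Rhodes & D.E. Holmes, The efficient estimation of missing information in causal inverted multiway trees given incomplete information, Knowledge-Based Systems 12 (1999) 101-111.

[4] G. Gour & M. Tomamichel, Entropy and relative entropy from information-theoretic principles, IEEE Transactions on Information Theory 67 (2021) 6313-6327.

[5] D.E. Holmes, P.C. Rhodes & G.R. Garside, Efficient computation of marginal probabilities in multivalued causal inverted multiway trees given incomplete information, International Journal of Intelligent Systems 14 (6) 535-558.

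[6] D. Janzing, Causal versions of maximum entropy and principle of insufficient reason, arXiv:2102.03906 (2021).

[7] P. Jizba & J. Korbel, Maximum entropy principle in statistical inference: case for non-Shannonian entropies, Physical Review Letters 122 (2019) 120601.

[8] T. Lukasiewicz, Credal networks under maximum entropy, in: Proc. 16th Conference on Uncertainty in AI (Morgan Kaufmann, 2000) 363-370.

[9] D.D. Mauá, C.P. de Campos & M. Zaffalon, On the complexity of solving polytree-shaped limited memory influence diagrams with binary variables, Artificial Intelligence 205 (2013) 30-38.

[10] X. Mu, L. Pomatto, P. Strack & O. Tamuz, From Blackwell dominance in large samples to Rényi divergences and back again, Econometrica 89 (2021) 475-506.

[11] X. Mu, L. Pomatto, P. Strack & O. Tamuz, Monotone additive statistics, Econometrica 92 (2024) 995-1031.

[12] J.B. Paris, The Uncertain Reasoner's Companion: A Mathematical Perspective (Cambridge University Press, 1994).

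[13] J.B. Paris, On filling-in missing conditional probabilities in causal networks, MIMS EPrint 2008.110, University of Manchester, 2008.

[14] J.B. Paris & A. Vencovská, A note on the inevitability of maximum entropy, International Journal of Approximate Reasoning 4 (3) (1990) 183-224.

[15] J.B. Paris & A. Vencovská, Common sense and stochastic independence, in: D. Corfield & J. Williamson, eds., Foundations of Bayesianism (Kluwer, 2001) 203-240.

[16] J. Uffink, Can the maximum entropy principle be explained as a consistency requirement?, Studies in History and Philosophy of Modern Physics 26 (1995) 223-261.
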